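# Long Paths in Predictive Pattern Mining: How Much Can One Safe Search Contain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how complicated the regularization path of predictive pattern mining can be. One search of safe pattern pruning (SPP) turns out to be safe for a whole interval of penalty values, so we ask how many optimal models, and how many patterns, such an interval can contain. With $n$ records, the worst-case number of linear segments is $n^{\Theta(n)}$, although there are at most $2^n$ different occurrence vectors. Polylogarithmically many items suffice for the lower bound. With $d$ items, the worst case is $2^{2^{d-O(\log d)}}$. Moreover, with $n$ records and $n$ items, $2^{n-o(n)}$ of the $2^n$ item-sets can each be indispensable somewhere on the path. All of this can happen within the first SPP step, with polynomially bounded integer responses, and it survives changing every response by up to one.

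**Keywords:** Predictive pattern mining, Item-set mining, Regularization path, Safe screening, Worst-case complexity, 0/1-polytopes

## 1 Introduction

The subject of this paper is the regularization path in predictive pattern mining. Given $n$ records, one fits a model
$$\sum_t w_t x_{it}+b,$$
where $x_{it}\in\{0,1\}$ indicates whether pattern $t$ occurs in record $i$. An $L_1$ penalty with parameter $\lambda$ makes the model sparse, and model selection requires solutions for many values of $\lambda$.

There are two ways to obtain them. The *grid* approach solves the problem at prescribed values. The safe pattern pruning (SPP) method of Nakagawa et al. [1], developed further in [2], needs one database search per value. The *homotopy* approach [3, 4] follows the exact piecewise linear path and searches the database at every breakpoint.

Both costs depend on the path. Homotopy pays for each segment. SPP, as we show, retains every pattern that is needed anywhere between two grid values. At a single $\lambda$, at most $n$ patterns are needed. How many segments, and how many patterns, can the whole path have?

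For real-valued features, Mairal and Yu [5] constructed a Lasso path with $(3^n+1)/2$ segments, using $n$ records and $n$ columns of rapidly decreasing scale. Pattern mining offers no such freedom. Its features are binary, and the product of any two item-set features is again a feature. We know of no earlier superpolynomial lower bound under these restrictions.

Our main contribution is to answer both questions. The number of segments is $n^{\Theta(n)}$ in the worst case, which exceeds every exponential in $n$. It is doubly exponential in the number of items, with the optimal leading constant in the top exponent. The number of patterns needed along the path can be $2^{n-o(n)}$.

The construction iterates a folding map, in the tradition of Klee and Minty and of deformed products [6]. A fold with polynomially many branches needs polynomially large coefficients. We obtain them from 0/1 sums with only a constant number of records per variable, using the classical inversion formula for line sums in a finite plane. That 0/1 systems can encode numbers of size $n^{\Theta(n)}$ is known from Håstad and from Alon and Vũ [7].

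### 1.1 Notation and outline

Write $[n]=\{1,\dots,n\}$, let $I(\cdot)$ be the indicator function, and let $\mathbf 1$ be the all-ones vector. All implied constants are absolute.

The problem and earlier bounds are in §2. The main theorem is stated and proved in §3, with proofs of the lemmas in the Appendix. Classification and graph mining are treated in §4, and §5 concludes.

## 2 Preliminaries

### 2.1 Problem setup

A database consists of records $G_1,\dots,G_n$ and responses $\mathbf y\in\mathbb R^n$. A pattern $t$ has the occurrence vector $\mathbf x_t=(I(t\subseteq G_i))_{i\in[n]}$. In an item-set database the records are sets of items, and every set of items is a pattern. We consider the regression problem of [1]:
$$\min_{\mathbf w,b}\ \frac12\Big\|\mathbf y-\sum_t w_t\mathbf x_t-b\mathbf 1\Big\|_2^2+\lambda\|\mathbf w\|_1. \tag{1}$$
A pair $(\mathbf w,b)$ is optimal if and only if its residual $\boldsymbol\rho=\mathbf y-\sum_t w_t\mathbf x_t-b\mathbf 1$ satisfies
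$$\mathbf 1^\top\boldsymbol\rho=0,\qquad |\mathbf x_t^\top\boldsymbol\rho|\le\lambda\ \ \forall t,\qquad \mathbf x_t^\top\boldsymbol\rho=\lambda\,\mathrm{sign}(w_t)\ \text{ if }w_t\ne0. \tag{2}$$
The optimal residual $\boldsymbol\rho(\lambda)$ is unique and continuous in $\lambda$. The path starts at $\lambda_{\max}=\max_t|\mathbf x_t^\top(\mathbf y-\bar y\mathbf 1)|$.

The coefficients need not be unique, so we use notions that do not depend on how ties are broken.

- A *segment* is a maximal interval of positive length on which $\boldsymbol\rho(\lambda)$ is affine. Any piecewise linear choice of optimal coefficients has at least one piece per segment.
- A pattern is *tight* at $\lambda$ if $|\mathbf x_t^\top\boldsymbol\rho(\lambda)|=\lambda$.
- A pattern is *indispensable* at $\lambda$ if $w_t\neq0$ in every optimal solution.

By Carathéodory's theorem, at most $n$ patterns are indispensable at any one $\lambda$. At most $2^n$ are indispensable along the whole path, because such a pattern cannot share its occurrence vector with another.

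### 2.2 Existing bounds

Exponential paths were found for support vector machines by Gärtner, Jaggi and Maria [8], and for the Lasso in [5]. Sharma [9] gives a version of the latter with entries of polynomial bit length. Li and Singer [10] proved a polynomial bound when Gaussian noise is added to the features. Their noise model does not apply to occurrence vectors.

On the geometric side, a 0/1-polytope in $\mathbb R^n$ can have $n^{\Theta(n)}$ facets. The upper bound is a volume argument of Bárány (see [11]), which we reuse. Lower bounds are due to Bárány and Pór [12] and, nearly sharply, to Castillo and Ferroni [13]. These results do not say how many faces one path can meet. Closest to our count of patterns are the 0/1-polytopes of Kortenkamp et al. [14], whose planar projections have about $2^{n/3}$ vertices.

## 3 Worst-case paths

### 3.1 Basic idea

We count segments through the set $E(\lambda)$ of tight patterns, each recorded with the sign of $\mathbf x_t^\top\boldsymbol\rho(\lambda)$. The following fact is standard.

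**Lemma 1.** *If the path has $S$ segments on an interval and $E(\lambda)$ takes $S'$ values there, then $S\le S'\le 2S+1$.*

For the lower bounds, we make the residuals evaluate a recursion in which each variable is a minimum of linear forms. Each form becomes a pattern, which is tight exactly when that form attains the minimum. Varying $\lambda$ varies the input of the recursion, and every combination of branches occurs.

### 3.2 Main theorem

**Theorem 2.** *There are constants $c_1,c_2>0$ such that the following hold for all sufficiently large $n$ and $d$.*

*(a) Every database with $n$ records has at most $4^n n!$ segments. Some item-set database with at most $n$ records and $O(\log^9 n)$ items has at least $n^{c_1n}$ segments.*

*(b) Every item-set database with $d$ items has at most $3^{2^d}$ segments. Some item-set database with at most $d$ items has at least $2^{2^d/d^{c_2}}$ segments.*

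*(c) In some item-set database with at most $n$ records and at most $n$ items, $2^{n-O(n/\log n)}$ item-sets are each indispensable at some $\lambda$.*

*Moreover, let $0<\varepsilon<1$. In each example the response vector $\mathbf y^\circ$ can be chosen integral, with entries bounded by $1/\varepsilon$ times a fixed polynomial in the number of records. The lower bound then holds for every $\mathbf y$ with $\|\mathbf y-\mathbf y^\circ\|_\infty\le1$, counting only $\lambda\in[(1-\varepsilon)\lambda_{\max},\lambda_{\max}]$.*

The path algorithm of [1] takes a grid $\lambda_{\max}=\lambda_0>\lambda_1>\cdots$. It applies the SPP rule at $\lambda_k$ using the optimal solution at $\lambda_{k-1}$, and retains a set $\hat{\mathcal A}(\lambda_k)$.

**Corollary 3.** *The set $\hat{\mathcal A}(\lambda_k)$ contains every pattern used by an optimal solution at any $\lambda\in[\lambda_k,\lambda_{k-1}]$. Hence, on the database of Theorem 2(c), SPP retains $2^{n-O(n/\log n)}$ different patterns in total on every grid that reaches $(1-\varepsilon)\lambda_{\max}$.*

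### 3.3 Proof of Theorem 2

We begin with the upper bound.

**Lemma 4.** *For any database with $n$ records, $E(\lambda)$ takes at most $4^n n!$ values.*

**Parameters.** Let $q$ be a multiple of $8$ exceeding a sufficiently large constant, and let $s\in[q^4,2q^4]$ be a prime. Put
$$k=q^3,\qquad R=k^{q/8},\qquad K=R^8=k^q,\qquad m=s^{2q}.$$
Call an integer *smooth* if it is a product of $q$ factors from $[k]$.

By Chebyshev's bound there are at least $q^2$ primes up to $k$. So there are at least $q^{q/8}$ products of $q/8$ distinct such primes, all at most $R$. Let $M=2^\mu$ be the largest power of two with $2M\le q^{q/8}$, and choose from these products
$$\alpha_0<\beta_0<\alpha_1<\beta_1<\dots<\alpha_{M-1}<\beta_{M-1}.$$
The numbers $1,K,2R,2\alpha_j,2\beta_j,\alpha_j^2,\beta_j^2$ are smooth. Also $M\le R\le K\le m$ and $\mu=\Theta(\log m)$. For a further parameter $B\ge1$, put $L=B\lfloor m/6\rfloor-1$.

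**The recursion.** There are two input variables, $c_{\rm in}$ and $z_{\rm in}$. Every other variable $u$ is defined by a *gate* $K_u u=\min_\ell \ell$, where $\ell$ ranges over linear forms in earlier variables.

The *core* variables have $K_u=K$. Level $0$ consists of $Kc_0=c_{\rm in}$ and $Kz_0=z_{\rm in}$. Level $i\in[L]$ consists of
$$
\begin{aligned}
K\bar c_i&=c_{i-1}, & K\bar z_i&=z_{i-1},\\
Kf_i&=\min_j(\alpha_j^2c_{i-1}-2\alpha_jz_{i-1}), & Kf_i'&=\min_j(\beta_j^2c_{i-1}-2\beta_jz_{i-1}),\\
Kc_i&=\bar c_i, & Kz_i&=2R(f_i-f_i').
\end{aligned}
$$
For part (c) only, we add *probes* $e_{ih}$ for $(i,h)\in[L]\times[\mu]$, and a last variable $o$. These have $K_u=1$:
$$e_{ih}=\min_{j:\ \text{bit }h\text{ of }j\text{ is }0}\big(\alpha_j^2\bar c_i-2\alpha_j\bar z_i-f_i-c_i\big),\qquad o=\min_{S\subseteq[L]\times[\mu]}\Big(-\sum_{(i,h)\in S}e_{ih}\Big).$$

**Lemma 5.** *For every $\delta\in\{0,\dots,M-1\}^L$ there is $\xi\in[0,R]$ such that, on input $(c_{\rm in},z_{\rm in})=(1,\xi)$, the minimum defining $f_i$ is attained only at $j=\delta_i$, for each $i$. The minimum defining $o$ is then attained only at $S=\{(i,h):\text{bit }h\text{ of }\delta_i\text{ is }1\}$.*

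**Data records.** Split the levels into $B$ consecutive *blocks* of $\lfloor m/6\rfloor$ levels. Fill each block up to $m$ core variables with gates $Ku=0$. Index the core variables of a block as $u_p$, $p\in(\mathbb Z_s^2)^q$, in the same way in every block.

An *object* is a point of $\mathbb Z_s^2$, viewed as a singleton, or a line with slope in $[k]$. Points have sign $-1$ and lines have sign $+1$. For a $q$-tuple $\omega$ of objects, define
$$U_\omega=\prod_{j=1}^q\mathrm{sign}(\omega_j)\sum_{p\in\omega_1\times\dots\times\omega_q}u_p.$$

We now create *data records*, whose items will be specified later. Each one *holds* a linear form in the variables. Every block has eight *banks* of records:

- two base banks indexed by $p$, holding $u_p$ and $-u_p$;
- three positive banks indexed by $\omega$, holding $U_\omega$;
- three negative banks indexed by $\omega$, holding $-U_\omega$.

Since $k/s\le1/q$, these banks contain
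$$2m+6(s^2+ks)^q\le 19m \tag{3}$$
records. Block $0$ has five records, holding $c_{\rm in},-c_{\rm in},z_{\rm in},-z_{\rm in},z_{\rm in}$. The first four also count as base records. Each probe is held by one record in the block of its level, and $o$ is held by one further record. Each input or probe record counts as a bank of its own.

Let $N$ be the number of data records, and let $T$ be the matrix whose rows are their forms. The *primary record* of a variable $u$ is the base record holding $u$, or its only record if $u$ is a probe or $o$. A *box* in a bank is a possibly empty product set of indices.

**Lemma 6.** *For every core variable $u$ and smooth $\kappa$, each positive bank of the block of $u$ contains a box whose forms sum to $\kappa u$. The same box in a negative bank sums to $-\kappa u$.*

We define two kinds of *rows*, which are vectors in $\{0,1\}^N$. Each row meets each bank in a box.

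*Gate rows.* Each form $K_uu-\ell$ has at most three core terms of either sign, and their coefficients are smooth up to sign. Represent these terms by Lemma 6 in separate banks, and the remaining terms by single records. This gives a row $\mathbf a$ with $\mathbf a^\top T\mathbf u=K_uu-\ell$, where $\mathbf u$ is the vector of variables.

*Ties.* Each non-primary record has one tie. For a base record holding $-u$, the tie consists of that record and the primary record of $u$. Any other non-primary record holds $\pm\sum u$ over some set of variables. Its tie consists of itself and the base records holding $\mp u$ for those variables. Thus $T^\top\mathbf a=\mathbf 0$ for every tie $\mathbf a$.

The next lemma shows that one response vector supports every run of the recursion.

**Lemma 7.** *There is $\mathbf y_D^\circ\in\mathbb Z^N$ with the following property. Let $\|\mathbf y_D-\mathbf y_D^\circ\|_\infty\le1/K$ and $\xi\in[0,R]$. Let $\hat{\mathbf u}$ be the values of the variables on input $(1,\xi)$. Then*
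$$\mathbf y_D=\sigma T\hat{\mathbf u}+b\mathbf 1+\sum_{\mathbf a}w_{\mathbf a}\mathbf a,$$
*where the sum runs over all ties and one minimizing row of each gate, and $\sigma$ and all $w_{\mathbf a}$ are positive. The quantities $\|\mathbf y_D^\circ\|_\infty$, $\|\sigma T\hat{\mathbf u}\|_1$, $|b|$ and $\|\mathbf w\|_1$ are at most $N^{O(1)}$.*

**Unwanted item-sets.** Once records are given items, every item-set becomes a feature. The last lemma makes the unwanted ones inactive.

Suppose the data records are subsets of $C\cup F$, a disjoint union of *control* items and *free* items. Let $\Gamma$ be a nonempty family of subsets of $C$, called *codes*, all of the same positive size. Give each code $\gamma$ a set $F_\gamma\subseteq F$. An item-set $t$ is *admissible* if $\gamma\subseteq t\subseteq\gamma\cup F_\gamma$ for some code $\gamma$. Write $\mathbf a_t$ for its occurrence vector on the data records.

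**Lemma 8.** *Let $\mathbf y_D^\circ\in\mathbb Z^N$, $H\ge\max\{2,N,|\Gamma|,|C|,\|\mathbf y_D^\circ\|_\infty\}$ and $0<\varepsilon<1$. One can add one item and $|\Gamma|+O(|C|^2)$ records, and extend $\mathbf y_D^\circ$ to an integer vector $\mathbf y^\circ$ with $\|\mathbf y^\circ\|_\infty\le H^{O(1)}/\varepsilon$, so that the following holds.*

*Let $\|\mathbf y-\mathbf y^\circ\|_\infty\le1$. Suppose that its data part satisfies*
$$\mathbf y_D=\mathbf v+b\mathbf 1+\sum_{t\text{ admissible}}w_t\mathbf a_t,\qquad \|\mathbf v\|_1,\ |b|,\ \|\mathbf w\|_1\le H,$$
*where $w_t\ge0$, $\mathbf a_t^\top\mathbf v\le0$ and $w_t\,\mathbf a_t^\top\mathbf v=0$ for all admissible $t$. Then at some $\lambda\in[(1-\varepsilon)\lambda_{\max},\lambda_{\max}]$:*

*(i) an item-set occurring in a data record is tight if and only if it is admissible and $\mathbf a_t^\top\mathbf v=0$;*

*(ii) every optimal solution has intercept $b$, and residual $\mathbf v$ on the data records.*

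**Proof of Theorem 2.** The upper bound in (a) follows from Lemmas 1 and 4. The upper bound in (b) follows from Lemma 1, since $E(\lambda)$ assigns one of three states to each of $2^d$ item-sets.

For the lower bounds, we will choose items and codes such that
$$\text{every row is }\mathbf a_t\text{ for an admissible }t,\text{ and every admissible }\mathbf a_t\text{ is a sum of rows.} \tag{4}$$
Empty sums are allowed.

Assume (4), and apply Lemma 8 to the vector of Lemma 7, with $H=N^{O(1)}$ large enough. Given $\delta$, take $\xi$ from Lemma 5 and $\mathbf v=\sigma T\hat{\mathbf u}$ from Lemma 7. Every row satisfies $\mathbf a^\top\mathbf v\le0$, with equality exactly for ties and minimizing rows. So the hypotheses of Lemma 8 hold.

At the resulting $\lambda$, an item-set representing the $j$-th row of the gate $f_i$ is tight if and only if $j=\delta_i$. Different $\delta$ therefore give different sets $E(\lambda)$. By Lemma 1, the stated window contains at least
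$$(M^L-1)/2 \tag{5}$$
segments. Multiplying $\mathbf y^\circ$ by $K$ rescales the path and turns the tolerance $1/K$ into $1$.

It remains to arrange (4). Let *stage* $j\in[B]$ consist of the ties and gate rows of block $j$. The ties of block $0$ go to stage $1$. Stage $j$ involves only blocks $j-1$ and $j$, and the stages $j\ge2$ are translates of one another. Divide the stages into three *classes*: the first stage, the even stages, and the other odd stages. Each block is involved in at most one stage of each class. We use three kinds of items.

- There is a *selector* for each parity, bank name, coordinate and object. It is missing from exactly those data records that lie in that bank, in a block of that parity, and have that object in that coordinate. A one-record bank needs one selector per parity.
- There is one item for each class, and each stage $j$ has an *address*, a set $A_j$ of further items. The records of blocks $j-1$ and $j$ receive $A_j$ and the class item of stage $j$.
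- *Padding* items belong to all data records.

The *local code* of a row consists of its class item, the selectors that exclude everything outside its boxes, and enough padding to reach a common size. Translates within one class receive the same local code.

*Part (a).* Put $A_1=\emptyset$. Give each of the other two classes its own pool of $O(\log B)$ free items. The addresses of its stages are distinct subsets of that pool, all of equal size. All other items are control items. The codes are the local codes. The set $F_\gamma$ is the pool of the class of $\gamma$, and is empty for the first class.

For $F'\subseteq F_\gamma$, the vector $\mathbf a_{\gamma\cup F'}$ is the sum of the translates of one row over those stages $j$ of the class with $F'\subseteq A_j$. Taking $F'=A_j$ gives a single row. This proves (4).

Take the largest $q$ with $(2q^4)^{2q}\le n^{1/8}$, so that $m\le n^{1/8}$ and $\mu=\Theta(\log n)$. Put $B=\lfloor n/(20m)\rfloor$. There are $O(qs^2+\log B)=O(\log^9n)$ items and $O(mM)$ codes. By (3) and Lemma 8 there are at most $n$ records. Since $L=\Theta(n)$, the bound (5) is $n^{\Omega(n)}$.

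*Part (b).* Fix $q$ to be a constant. Then each stage has $O(1)$ rows, and there are $O(1)$ items outside the addresses.

Let $B=\binom h{\lfloor h/2\rfloor}$. List the $\lfloor h/2\rfloor$-subsets of $[h]$ as $S_1,\dots,S_B$ so that consecutive sets differ by one exchange. The revolving-door order does this [15]. Let $A_j$ consist of $S_j$ and a tag for the residue $\sum_{a\in S_j}a \bmod h$. Tags of different residues are distinct subsets, all of one positive size, of a pool of $O(\log h)$ items. Even and odd $j$ use separate pools.

Suppose $A_j\subseteq A_i\cup A_{i+1}$, and let $i'\in\{i,i+1\}$ have the parity of $j$. Then $S_j$ and $S_{i'}$ have the same residue. Each omits exactly one element of $S_i\cup S_{i+1}$, so they omit the same element, and $j=i'$. Blocks $0$ and $B$ carry just one address each. Hence $A_j$ occurs only in blocks $j-1$ and $j$.

Make all items control items. For each row of stage $j$, take its local code together with $A_j$ as a code. Then (4) holds, with $O(B)$ codes and $h+O(\log h)$ items. The bound (5) is at least $2^B$, and $B\ge2^h/(h+1)$. Take $h=d-O(\log d)$.

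*Part (c).* Use the encoding and the value of $q$ from part (a), now with probes. Add a fourth class item, which belongs only to the probe records and the record of $o$. For each probe, add a free item missing from that probe's record and from no other data record.

Add one code, consisting of the fourth class item and padding, and let its set $F_\gamma$ be these new free items. Its admissible item-sets correspond bijectively to the rows $o+\sum_{(i,h)\in S}e_{ih}$ of the last gate. So (4) holds. No other admissible item-set occurs in the record of $o$.

By Lemmas 5 and 8(i), exactly one tight item-set occurs in the record of $o$, and it determines $\delta$. By Lemma 8(ii), its coefficient in every optimal solution is $y_o-b-v_o$. This number is the weight of the last gate in Lemma 7, which is positive. Thus $M^L=2^{L\mu}$ item-sets are indispensable somewhere in the window.

Here $|C|=O(m^2)$ and $|\Gamma|=O(m^3)$, so Lemma 8 adds $O(\sqrt n)$ records. Each block has $\Theta(m\log n)$ probe records and $\Theta(m)$ others. Take $B$ as large as $n$ records allow. Then $L\mu=n-\Theta(n/\log n)$, and the number of items is $L\mu+O(m^2)\le n$. ∎

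### 3.4 Practical considerations

Exact path following can need far more searches than there are patterns. In Theorem 2(a), the entire pattern tree has quasi-polynomial size, and one SPP search covers the whole window. Yet the window contains $n^{\Omega(n)}$ breakpoints.

Sparse models also do not guarantee a small safe set. The count in Theorem 2(c) concerns the optimal solutions themselves. It therefore limits every pruning rule that is safe on whole grid intervals, however tight its bounds are.

Finally, noise in the responses does not play the role that noise in the features plays in [10]. Rescale $\mathbf y^\circ$ to $[-1,1]^n$, with $\varepsilon$ fixed. Independent Gaussian noise of a suitable inverse-polynomial standard deviation then stays within the tolerance of Theorem 2 with probability tending to one.

## 4 Other mining tasks

### 4.1 Item-set classification

The classification problem of [1] uses the loss $\frac12\max\{0,1-y\hat y\}^2$ with labels $y=\pm1$. Take an example from Theorem 2 and an integer $J>\|\mathbf y^\circ\|_2$. Replace record $i$ by $J+y_i^\circ$ copies labeled $+1$ and $J-y_i^\circ$ copies labeled $-1$.

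Under squared loss, the solutions at penalty $2\lambda$ are the solutions of (1) divided by $J$. By (2), the fitted vector $\hat{\mathbf y}$ of (1) satisfies $\hat{\mathbf y}^\top\boldsymbol\rho\ge0$, so $\|\hat{\mathbf y}\|_2\le\|\mathbf y^\circ\|_2<J$. The new fitted values thus lie in $(-1,1)$, where the two losses coincide. By convexity, the two problems have the same solutions.

Hence the lower bounds of (b) and (c), as functions of the number of items, hold for classification with polynomially more records.

### 4.2 Graph classification/regression

Replace each record by a star with a specially labeled center and one labeled leaf per item. Connected subgraphs then have the same nonzero occurrence vectors as item-sets, so the residual path is unchanged. An item-set with at least two items corresponds to exactly one connected subgraph, so the patterns counted in (c) remain indispensable. The lower bounds therefore hold for graph mining, even on stars.

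## 5 Conclusions

In the worst case, the regularization path of predictive pattern mining has $n^{\Theta(n)}$ segments for $n$ records and $2^{2^{d-O(\log d)}}$ segments for $d$ items. It can need $2^{n-o(n)}$ patterns. These are asymptotic results with no cap on pattern size, and they do not describe typical data. Two questions remain open: the best constant in the exponent of $n^{\Theta(n)}$, and whether that growth persists when the noise is as large as the responses.

## A Proofs

**Proof of Lemma 1.** If $E(\lambda)=E(\lambda')$, then convex combinations of optimal solutions at $\lambda$ and $\lambda'$ satisfy (2) at the intermediate values. Hence the interval is covered by $S'$ intervals on which $\boldsymbol\rho$ is affine, and $S\le S'$.

On a segment, each function $\lambda\pm\mathbf x_t^\top\boldsymbol\rho(\lambda)$ is affine and nonnegative. If it vanishes at an interior point, it vanishes throughout. So $E$ is constant on the interior of each segment, and there are at most $S+1$ other points. ∎

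**Proof of Corollary 3.** The SPP theorem of [1] states that $w_{t'}^*=0$ for all $t'$ in the subtree of $t$ whenever $u_t+r_\lambda\sqrt{v_t}<1$. Here $u_t$ and $v_t$ do not depend on $\lambda$. The radius is $r_\lambda=\sqrt{2\,\mathrm{gap}_\lambda}/\lambda$, where $\mathrm{gap}_\lambda$ is the duality gap of the reference solutions. The dual objective is $\lambda\mathbf y^\top\boldsymbol\theta-\frac12\lambda^2\|\boldsymbol\theta\|_2^2$.

Let the reference $(\mathbf w,b)$ be optimal at $\lambda'=\lambda_{k-1}$, with $\boldsymbol\theta=\boldsymbol\rho(\lambda')/\lambda'$. By (2), $\mathbf y^\top\boldsymbol\theta=\lambda'\|\boldsymbol\theta\|_2^2+\|\mathbf w\|_1$. Therefore, for $\lambda\le\lambda'$,
$$\mathrm{gap}_\lambda=\tfrac12(\lambda'-\lambda)^2\|\boldsymbol\theta\|_2^2,\qquad r_\lambda=(\lambda'/\lambda-1)\|\boldsymbol\theta\|_2.$$
The radius decreases as $\lambda$ increases to $\lambda'$. A pattern pruned at $\lambda_k$ is thus safely pruned on all of $[\lambda_k,\lambda_{k-1}]$. ∎

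**Proof of Lemma 4.** Put $\tilde{\mathbf x}_t=(x_{it}-x_{nt})_{i<n}$. Since $\mathbf 1^\top\boldsymbol\rho=0$, we have $\mathbf x_t^\top\boldsymbol\rho=\sum_{i<n}\tilde x_{it}\rho_i$. So $E(\lambda)$ is determined by a face, possibly empty, of the lattice polytope
$$P=\mathrm{conv}\{\pm\tilde{\mathbf x}_t\}\subseteq[-1,1]^{n-1}.$$
Let $e=\dim P$. Project $P$ injectively onto $e$ coordinates, and triangulate it using its vertices. Each full-dimensional simplex has volume at least $1/e!$, so there are at most $2^e e!$ of them. Each face of $P$ is determined by a simplex face with the same affine hull. Hence $P$ has at most $2^{e+1}2^e e!\le4^n n!$ faces. ∎

**Proof of Lemma 5.** Put $m_j=(\alpha_j+\beta_j)/2$, and suppose $|\xi-m_j|\le1/4$. For $j'\ne j$,
$$(\alpha_{j'}^2-2\alpha_{j'}\xi)-(\alpha_j^2-2\alpha_j\xi)=(\alpha_{j'}-\alpha_j)(\alpha_{j'}+\alpha_j-2\xi)\ge1. \tag{6}$$
Indeed, the first factor has absolute value at least $2$. The second is within $1/2$ of the nonzero integer $\alpha_{j'}-\beta_j$, which has the same sign as the first. The same inequality holds with $\alpha$ and $\beta$ interchanged.

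All $c_i$ are positive. Put $\xi_i=z_i/c_i$, so that $\xi_0$ is the input $\xi$. If $|\xi_{i-1}-m_j|\le1/4$, both minima of level $i$ are attained only at $j$, and
$$\xi_i=4R(\beta_j-\alpha_j)(\xi_{i-1}-m_j).$$
Starting from $\xi_L=0$, define backwards
$$\xi_{i-1}=m_{\delta_i}+\frac{\xi_i}{4R(\beta_{\delta_i}-\alpha_{\delta_i})}.$$
By induction, $\xi_{i-1}\in[0,R]$ and $|\xi_{i-1}-m_{\delta_i}|\le1/4$. So the input $\xi_0$ selects the branches $\delta$.

If bit $h$ of $\delta_i$ is $0$, then $e_{ih}=-c_i<0$. Otherwise (6) gives $e_{ih}\ge\bar c_i-c_i>0$. The unique minimizer for $o$ is the set of positive probes. ∎

**Proof of Lemma 6.** Let $u=u_p$ and $\kappa=\kappa_1\cdots\kappa_q$ with $\kappa_j\in[k]$. Let $S_j$ consist of the lines through $p_j$ with slopes $1,\dots,\kappa_j$, together with all points other than $p_j$ on these lines. The lines meet only in $p_j$, so for every point $p'$,
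$$\sum_{\omega_j\in S_j}\mathrm{sign}(\omega_j)\,I(p'\in\omega_j)=\kappa_j\,I(p'=p_j).$$
Multiplying these identities over $j$ gives $\sum_{\omega\in S_1\times\dots\times S_q}U_\omega=\kappa u_p$. ∎

**Proof of Lemma 7.** Define $\mathbf f\in\mathbb Z^N$ to be zero except on the following primary records:

| Variable | $c_{\rm in}$ | $o$ | each probe | each core variable |
|---|---|---|---|---|
| Entry of $\mathbf f$ | $R$ | $R^3$ | $R^4$ | $K$ |

Put $\mathbf y_D^\circ=\mathbf f+Y\sum_{\text{ties}}\mathbf a$, with an integer $Y$ chosen at the end.

The entries of $T$ lie in $\{0,\pm1\}$, and each column has at most $2+6(k+1)^q=O(K)$ nonzero entries. We record three consequences of the construction.

- The entries of $Q=T^\top T$ are $O(K)$. The two input columns of $T$ are orthogonal to all other columns and have squared norms $2$ and $3$.
- The vector $\boldsymbol\tau=T^\top\mathbf 1$ is $1$ on $z_{\rm in}$, the probes and $o$, and is $0$ elsewhere.
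- The vector $\boldsymbol\phi=T^\top\mathbf y_D$ differs from $T^\top\mathbf f$ by $O(1)$ in each entry.

*Sensitivity to the inputs.* Fix a minimizing form $\ell_u$ for each gate. Let $\mathbf u^0$ and $\mathbf u^1$ solve the linear equations $K_uu=\ell_u$ with inputs $(1,0)$ and $(0,1)$. Then $\hat{\mathbf u}=\mathbf u^0+\xi\mathbf u^1$.

Each core variable occurs in at most three core gates and at most $\mu$ probe gates, with coefficients of absolute value at most $R^2$. So the core part of either solution has an $L_1$ norm $A$ satisfying $KA\le1+3R^2A$. This gives $A\le2/K$.

It follows that the levels $i\ge1$ have total norm at most $6R^2/K^2$. The probes then have total norm at most $6\mu R^4/K^2\le1/K$, and so does $o$. Hence the non-input parts of $\mathbf u^0$ and $\mathbf u^1$ have $L_1$ norm $O(1/K)$. In particular, $(Q\hat{\mathbf u})_u=O(R)$ for every variable $u$.

*Choice of $\sigma$ and $b$.* Put $\mathbf h=\boldsymbol\phi-b\boldsymbol\tau-\sigma Q\hat{\mathbf u}$. The conditions $\mathbf h^\top\mathbf u^0=\mathbf h^\top\mathbf u^1=0$ form the linear system
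$$
\begin{aligned}
(2+O(R/K))\,\sigma+O(1/K)\,b&=R+O(1),\\
(3\xi+O(R/K))\,\sigma+(1+O(1/K))\,b&=O(1).
\end{aligned}
$$
Its determinant is $2+O(R/K)$. Its solution has $\sigma=R/2+O(1)>0$ and $b=O(R^2)$. Thus $h_u=(T^\top\mathbf f)_u+O(R^2)$ for every gate $u$.

*Gate weights.* The forms $K_uu-\ell_u$ are triangular, so they span the orthogonal complement of $\mathbf u^0$ and $\mathbf u^1$. Therefore $\mathbf h$ is a combination of them, with coefficients satisfying
$$K_uw_u=h_u+\sum_{u'\text{ after }u}w_{u'}\cdot(\text{coefficient of }u\text{ in }\ell_{u'}).$$
Solve these equations backwards. First, $w_o=R^3+O(R^2)$. Next, each probe has weight $R^4+O(R^3)$. If all later core weights lie in $[1/2,2]$, then a core variable has
$$Kw_u=K+O(\mu R^6).$$
Since $K=R^8$ and $\mu\le\log_2R$, this weight also lies in $[1/2,2]$. So all gate weights are positive. These estimates do not depend on $B$.

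*Tie weights.* Let $\mathbf a_u$ be the chosen row of gate $u$, and put
$$\mathbf g=\mathbf f+(\mathbf y_D-\mathbf y_D^\circ)-\sigma T\hat{\mathbf u}-b\mathbf 1-\sum_u w_u\mathbf a_u.$$
Then $T^\top\mathbf g=\mathbf 0$. Also $\|\mathbf g\|_1\le N^{O(1)}$, with a bound independent of $Y$.

Subtract multiples of ties to clear the non-primary coordinates of $\mathbf g$, treating the base records last. Each multiple has absolute value at most $\|\mathbf g\|_1$. What remains is supported on primary records and is annihilated by $T^\top$, so it is zero. Choosing $Y=N^{O(1)}$ above the bound on $\|\mathbf g\|_1$ makes every tie weight positive. ∎

**Proof of Lemma 8.** Let $\nu$ be the size of the codes. For $t\subseteq C\cup F$, define
$$\pi(t)=|\Gamma|\,(|t\cap C|-\nu)^2+1-\sum_{\gamma\in\Gamma}I(t\subseteq\gamma\cup F_\gamma)-\pi_0\,I(t\subseteq\emptyset),$$
where the integer $\pi_0$ makes $\pi(\emptyset)=0$. Then $\pi(t)=0$ for admissible $t$. For every other nonempty $t$, we have $1\le\pi(t)\le\Lambda:=|\Gamma||C|^2+1$.

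Expanding the square shows that $\Lambda-\pi$ is an integer combination, with coefficients $H^{O(1)}$, of functions $I(t\subseteq U)$. Here $U$ ranges over the sets $\gamma\cup F_\gamma$, the empty set, and the sets obtained from $C\cup F$ by deleting at most two control items.

Introduce a new item $\star$. Add a *guard record* $U\cup\{\star\}$ for each such $U$, and add one empty record. Let $\mathbf g_t$ be the occurrence vector of $t$ on the guard records. The expansion gives a vector $\boldsymbol\theta^0$, with $\Lambda\boldsymbol\theta^0$ integral, such that
$$\mathbf g_t^\top\boldsymbol\theta^0=1-\pi(t)/\Lambda\qquad(t\subseteq C\cup F).$$

We have $\mathbf g_\emptyset=\mathbf 1$, and $\mathbf g_t=\mathbf g_\gamma$ whenever $t$ is admissible with code $\gamma$. Let $W$ be the span of $\mathbf 1$ and the $\mathbf g_\gamma$. If $\mathbf z=\eta_0\mathbf 1+\sum_\gamma\eta_\gamma\mathbf g_\gamma$, then its coordinate at $U=\emptyset$ is $\eta_0$, and its coordinate at $U=\gamma\cup F_\gamma$ is $\eta_0+\eta_\gamma$. Hence
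$$|\eta_0|,\ |\eta_\gamma|\le2\|\mathbf z\|_\infty. \tag{7}$$

Give the guard records and the empty record the responses
$$\mathbf y_G^\circ=\bar\lambda\boldsymbol\theta^0+Z\Big(\mathbf 1+\sum_\gamma\mathbf g_\gamma\Big),\qquad y_\emptyset^\circ=-\bar\lambda.$$
Here $Z=H^{O(1)}$ is a sufficiently large integer. After fixing $Z$, we take $\bar\lambda=H^{O(1)}/\varepsilon$ to be a sufficiently large multiple of $\Lambda$.

*The candidate solution.* Given $\mathbf y,\mathbf v,b,\mathbf w$, put $\lambda=b-y_\emptyset-\mathbf 1^\top\mathbf v$, so that $|\lambda-\bar\lambda|\le2H+1$. Decompose
$$(\bar\lambda-\lambda)\boldsymbol\theta^0+\mathbf y_G-\mathbf y_G^\circ=\mathbf z+\mathbf z^\perp,\qquad \mathbf z\in W,\quad \mathbf z^\perp\perp W.$$
Both parts have norm $H^{O(1)}$, with a bound independent of $Z$ and $\bar\lambda$. Define
$$\boldsymbol\rho_D=\mathbf v,\qquad \boldsymbol\rho_G=\lambda\boldsymbol\theta^0+\mathbf z^\perp,\qquad \rho_\emptyset=y_\emptyset-b.$$
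Since $\mathbf 1^\top\boldsymbol\rho_G=\lambda$, the entries of $\boldsymbol\rho$ sum to zero. Moreover,
$$\mathbf y_G-\boldsymbol\rho_G-b\mathbf 1-\sum_t w_t\mathbf g_t=Z\Big(\mathbf 1+\sum_\gamma\mathbf g_\gamma\Big)+\mathbf z-b\mathbf 1-\sum_t w_t\mathbf g_t.$$
By (7) and the choice of $Z$, the right side is a positive combination of $\mathbf 1$ and the $\mathbf g_\gamma$. Assign its coefficients to the item-sets $\{\star\}$ and $\gamma\cup\{\star\}$, which occur only in guard records. Together with $\mathbf w$ and $b$, they form a model whose residual is $\boldsymbol\rho$.

*Optimality.* Let $t$ be a nonempty item-set, and put $t'=t\setminus\{\star\}$. Then
$$\mathbf x_t^\top\boldsymbol\rho=\lambda\big(1-\pi(t')/\Lambda\big)+\mathbf g_{t'}^\top\mathbf z^\perp+I(\star\notin t)\,\mathbf a_{t'}^\top\mathbf v.$$
There are three cases.

- If $\pi(t')\ge1$, the absolute value is at most $\lambda-\lambda/\Lambda+H^{O(1)}<\lambda$.
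- If $\pi(t')=0$ and $\star\in t$, the value is $\lambda$.
- If $t$ is admissible, the value is $\lambda+\mathbf a_t^\top\mathbf v\in(0,\lambda]$.

The empty item-set has value $0$. So (2) holds, and (i) follows. The optimal residual is unique, and no tight pattern occurs in the empty record. That record therefore fixes the intercept, which proves (ii).

Finally, the entries of $\mathbf y-\boldsymbol\rho$ are $H^{O(1)}$, with a bound independent of $\bar\lambda$. Hence $\lambda_{\max}\le\lambda+H^{O(1)}\le\lambda/(1-\varepsilon)$. Since $\{\star\}$ is tight, also $\lambda\le\lambda_{\max}$. ∎
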